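# Which Layers Need Multi-Head Attention? An Exact Answer for In-Context Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained for in-context sparse linear regression have been observed to use all their heads in the first layer and essentially one head in each later layer. The existing explanation exhibits a good algorithm with this pattern, but does not say what other patterns could achieve. We determine the optimal risk of every placement of the heads, for linear attention-only transformers of any fixed depth $L$ and unrestricted hidden dimension. Suppose that the layers in a set $\mathcal P$ have many heads and the others have few. For long contexts in high dimension, the optimal excess risk converges to the error of the best scalar polynomial denoiser of a certain degree. This degree is the ternary number $\sum_{\ell\in\mathcal P}3^{L-\ell}$, doubled if $1\notin\mathcal P$. Consequently, the heads of the first layer are worth more than those of all later layers together. On suitable sparse problems in dimension $d$, head counts $(d,1,\dots,1)$ give nearly zero risk, while every transformer of the same depth with $o(d)$ first-layer heads is nearly useless. The ordering reverses for very short contexts.

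## 1 Introduction

Transformers can learn a regression function from examples in their prompt (Garg et al., 2022). Linear attention is the standard model for studying this ability. Its layers can carry out gradient steps (von Oswald et al., 2023), and its optimal one-layer predictors are well understood (Ahn et al., 2023; Mahankali et al., 2024).

Much less is known about how a deep model should distribute its heads. Chen, Zhao and Zou (2024) trained transformers on sparse linear regression and masked one head at a time. Every first-layer head mattered, whereas each later layer relied mainly on one. They proposed a *preprocess-then-optimize* explanation. A first layer with $d$ heads multiplies each feature by its empirical correlation with the label, and single-head layers then run gradient descent. They proved that this algorithm can beat ridge regression.

That result shows that the observed pattern is sufficient for a good algorithm. It leaves open whether the first layer is special, since the same heads might do equally well in the second layer. We therefore ask: *what are the heads of each layer worth?* An answer requires a lower bound over all weights of a deep network, sharp enough to distinguish two networks with the same depth and the same total number of heads.

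We obtain such a bound and a matching construction. Our contributions are as follows.

- We find the limiting optimal risk of every placement of many-head layers, at every fixed depth and for general i.i.d. priors (Theorem 5.1). The limit has $d\to\infty$ and $n/d\to\infty$, where $n$ is the context length, with the signal-to-noise ratio per coordinate held fixed. The placements are ordered lexicographically, earliest layer first.

- We show that head counts $(d,1,\dots,1)$ attain the risk of a denoiser of degree $3^{L-1}$. With $o(d)$ first-layer heads, no number of later heads improves on degree $3^{L-1}-1$ (Theorem 5.2). For sparse priors the resulting gap in risk can be nearly maximal (Corollary 5.4).

- We identify an optimal use of the single-head layers: each can triple the degree of the denoiser. Gradient descent on the preprocessed data adds only two to the degree per layer.

- We show that our bound on what counts as "few" heads has the right order, and that the first layer loses its advantage when the context is very short (Proposition 5.5).

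## 2 Additional Related Work

**Benefits of multiple heads.** Cui et al. (2024) compare one head with several in a single softmax layer for in-context regression. Mousavi-Hosseini et al. (2025) and Rajaraman et al. (2026) prove lower bounds on the number of heads in one attention layer, for sparse token regression and for Boolean functions respectively. The question of placement does not arise in one-layer models.

**Deep linear attention.** Vladymyrov et al. (2024) describe the iterations that deep linear transformers perform, and Bordelon et al. (2025) derive scaling laws in a solvable deep model. Raj and Reddy (2026) show that depth and feedforward blocks help with tree-structured priors under a communication budget. They also let the noise variance grow in proportion to the context length, as we do. The tripling of polynomial degree by a linear attention layer is well known; see Levine et al. (2020). That degree count does not depend on the number of heads, so it cannot separate placements.

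**Tools.** Polynomial estimation error in Gaussian noise is studied by Alghamdi and Calmon (2021) and Schramm and Wein (2022). Our Lemma B.2 is an approximate counterpart of Naslund's (2020) theorem that diagonal tensors have full partition rank. Its proof imposes linear constraints one tensor mode at a time, as in the comparison of analytic and partition rank by Kazhdan and Ziegler (2018) and Lovett (2019). Lemma B.1 uses the moment method in the style of Bayati et al. (2015). We prove both lemmas in full.

## 3 Preliminaries

**Sparse Linear Regression.** Let $x_i\sim\mathsf N(0,I_d)$ and $y_i=\langle w^\star,x_i\rangle+\sigma\xi_i$, with independent standard Gaussian noise $\xi_i$. We take $w^\star=\theta/\sqrt d$. The coordinates of $\theta$ are i.i.d. from a prior $\pi$ with mean zero, variance one and all moments finite. Our main example is
$$\pi_\rho=(1-\rho)\delta_0+\tfrac\rho2\delta_{1/\sqrt\rho}+\tfrac\rho2\delta_{-1/\sqrt\rho},$$
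with expected sparsity $s=\rho d$. This is the i.i.d. version of the prior analyzed by Chen, Zhao and Zou. The i.i.d. version of the sparse Gaussian prior in their experiments is also covered.

**Linear Attention-only Transformers.** The input $E$ has columns $(x_i,y_i)$ for $i\le n$, followed by the query $(x_{n+1},0)$. With head counts $\mathbf h=(h_1,\dots,h_L)$, all at least one, and mask $M=\mathrm{diag}(I_n,0)$, the network computes $H_0=A_0E$ and
$$H_\ell=O_\ell H_{\ell-1}+\frac1n\sum_{i=1}^{h_\ell}V_{\ell i}H_{\ell-1}MH_{\ell-1}^\top Q_{\ell i}H_{\ell-1}.$$
The prediction $\hat y$ is the inner product of a vector $u$ with the last column of $H_L$. The hidden dimension and the weights are unrestricted.

The concatenated heads of Chen, Zhao and Zou are a special case of this form. Conversely, after enlarging the hidden dimension, each concatenated head can write into its own unused coordinates, and the output matrix can add the results. The two forms therefore define the same predictors for each $\mathbf h$.

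Let $\mathcal E^\star(\mathbf h)$ be the infimum of the excess risk $\mathbb E(\hat y-y_{n+1})^2-\sigma^2$ over these predictors. The zero predictor has excess risk $1$.

**Normalization.** Put $\tau^2=\sigma^2d/n$. The weights can absorb a rescaling of the labels, so we multiply the labels by $\sqrt d$. If $X$ is the $n\times d$ design matrix, then
$$y=X\theta+\tau\sqrt n\,\xi,\qquad S=\frac{X^\top X}n,\qquad r=\frac{X^\top y}n,\qquad q=\frac{\|y\|^2}n,\qquad G=\begin{pmatrix}S&r\\r^\top&q\end{pmatrix}.$$
By induction $H_\ell=A_\ell E$, where
$$A_\ell=O_\ell A_{\ell-1}+\sum_{i=1}^{h_\ell}V_{\ell i}A_{\ell-1}GA_{\ell-1}^\top Q_{\ell i}A_{\ell-1}.\tag{1}$$
Let $\hat\theta$ consist of the first $d$ coordinates of $A_L^\top u$. The excess risk, in the original units, is $d^{-1}\mathbb E\|\hat\theta-\theta\|^2$.

**Notations.** We write $\mathbb R[t]_{\le k}$ for the real polynomials of degree at most $k$. For independent $\Theta\sim\pi$ and $Z\sim\mathsf N(0,1)$, let
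$$m_k(\tau)=\min_{p\in\mathbb R[t]_{\le k}}\mathbb E\big(p(\Theta+\tau Z)-\Theta\big)^2.$$
A *placement* is a set $\mathcal P\subseteq[L]$ of layers. Its degree is $k(\emptyset)=1$ and otherwise
$$k(\mathcal P)=(1+\chi)\sum_{\ell\in\mathcal P}3^{L-\ell},\qquad\chi=\mathbf 1\{1\notin\mathcal P\}.$$
We write $\bar h=\prod_{\ell\notin\mathcal P}h_\ell$ and $R=\mathrm{diag}(r)$. The entrywise product is $\odot$, and $C_L$ denotes a constant depending only on $L$.

## 4 Mechanism Behind the Value of a Layer

### 4.1 Building Coordinatewise Denoisers

For long contexts, $S$ is close to $I$ and $r_j$ behaves like $\theta_j+\tau Z$. A good estimator then applies a scalar function to each $r_j$. The following definition lets us keep track of the factors of $S$ that a transformer inserts along the way.

A *diagram* is a finite connected multigraph, with loops allowed. It has an integer $a_v\ge0$ at each vertex and one or two roots, which may coincide. Its value is the vector or matrix with entries
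$$\sum_\phi\ \prod_{\text{edges }vv'}S_{\phi(v)\phi(v')}\prod_v r_{\phi(v)}^{a_v}.$$
The sum is over labelings $\phi$ of the vertices by $[d]$ with the root labels prescribed. The *symbol* of the diagram is $t^{\sum_va_v}$, and we extend symbols to linear combinations. At $S=I$, a combination with symbol $p$ equals $(p(r_j))_j$ or $p(R)$.

We say that transformers *implement* $p$ if $\hat\theta$ is a combination of diagrams with symbol $p$, and this combination does not depend on $n$ or $d$.

**Proposition 4.1 (Any placement).** Let $\mathcal P\ne\emptyset$. Transformers with $4d$ heads in the layers of $\mathcal P$ and four heads in the other layers implement every polynomial of degree at most $k(\mathcal P)$.

The construction rests on two operations. One head can multiply three stored polynomials, supplied by its value, key and query. A layer with a head per coordinate can also insert a new factor $r_j$, and every later layer triples the exponent of that factor. This gives the ternary weights.

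A first layer with few heads can still append $r_jy_i$ to token $i$, for all $j$. Later many-head layers can then insert $r_j^2$, which gives the factor $1+\chi$.

**Proposition 4.2 (The observed pattern).** Transformers with head counts $(d,1,\dots,1)$ implement a dense subset of $\mathbb R[t]_{\le3^{L-1}}$.

The first layer here is the preprocessing step of Chen, Zhao and Zou, with the raw features retained. The later layers differ from theirs. Gradient descent on the preprocessed data performs $\hat\theta\leftarrow\hat\theta+\eta R^2(r-S\hat\theta)$. After $L-1$ steps its symbol is $t-t(1-\eta t^2)^{L-1}$, of degree $2L-1$.

### 4.2 Limitations of Layers with Few Heads

Even a single head produces terms such as $\|r\|^2r$, whose degree is high but whose nonlinearity is shared by all coordinates. The next proposition shows that all degree beyond $k(\mathcal P)$ passes through a small number of shared scalars.

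**Proposition 4.3 (Normal form).** Fix a transformer, a placement $\mathcal P$ and a design $X$. There are polynomials $c_1,\dots,c_N$ on $\mathbb R^n$, with $N\le C_L\bar h^2$, such that
$$\hat\theta(y)=\Psi\big(y,c_1(y),\dots,c_N(y)\big).$$
Here $\Psi$ is a polynomial map of degree at most $k(\mathcal P)$ in its first argument. If $L\ge2$ and $\mathcal P=\{2,\dots,L\}$, one can take $N\le4h_1+1$.

The bound on $N$ depends on neither the hidden dimension nor the head counts in $\mathcal P$. Appendix A proves the three propositions.

## 5 Excess Risk of Every Head Placement

We now turn the degree calculation into risk bounds. Theorems 5.1 and 5.2 are proved in Appendix B, and the remaining statements in Appendices C and D.

**Theorem 5.1.** Fix $L$, $\pi$ and $\tau>0$. There is a constant $C$ such that the following hold for all $n\ge d$ and all $\mathcal P\subseteq[L]$.

(a) For all head counts,
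$$\mathcal E^\star(\mathbf h)\ge m_{k(\mathcal P)}(\tau)-C(\bar h^2/d)^{1/4}.$$

(b) If $h_\ell\ge4d$ for $\ell\in\mathcal P$ and $h_\ell\ge4$ for $\ell\notin\mathcal P$, then
$$\mathcal E^\star(\mathbf h)\le m_{k(\mathcal P)}(\tau)+Cd/n.$$

In particular, for head counts as in (b) with $\bar h=o(\sqrt d)$,
$$\mathcal E^\star(\mathbf h)\longrightarrow m_{k(\mathcal P)}(\tau)\qquad\text{as }d\to\infty\text{ and }n/d\to\infty.$$

For three layers, the degrees are as follows.

| $\mathcal P$ | $\emptyset$ | $\{3\}$ | $\{2\}$ | $\{2,3\}$ | $\{1\}$ | $\{1,3\}$ | $\{1,2\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|---|---|---|---|
| $k(\mathcal P)$ | 1 | 2 | 6 | 8 | 9 | 10 | 12 | 13 |

For every $L\ge2$, two placements are compared at the first layer where they differ, and the one containing that layer has the larger degree. Many heads in all layers give degree $(3^L-1)/2$. The first layer alone gives more than two thirds of this.

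For the comparison between the first layer and the rest, the head counts can be sharpened on both sides.

**Theorem 5.2.** Fix $L\ge2$, $\pi$ and $\tau>0$, and put $K=3^{L-1}$. For every $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $n\ge d$,
$$\mathcal E^\star(d,1,\dots,1)\le m_K(\tau)+\varepsilon+C_\varepsilon d/n.$$
There is also a constant $C$ such that, for all $n\ge d$ and all head counts,
$$\mathcal E^\star(h_1,h_2,\dots,h_L)\ge m_{K-1}(\tau)-C(h_1/d)^{1/4}.$$

Together with Theorem 5.1(a), this identifies $m_K(\tau)$ as the limiting optimal risk of the architecture $(d,1,\dots,1)$. The two degrees in Theorem 5.2 differ by only one. For sparse priors, this difference can decide whether learning is possible.

**Proposition 5.3.** Let $\pi=\pi_\rho$ and $s=\rho d$. Fix $k\ge1$, and let $\kappa$ be the largest odd integer not exceeding $k$. As $\rho\to0$, uniformly in $\tau$,
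$$m_k(\tau)=\left(1+\frac{s}{\kappa!\,d}\Big(\frac n{\sigma^2s}\Big)^{\kappa}\right)^{-1}+o(1).$$

Thus, taking first the limit of Theorem 5.1 and then $\rho\to0$, a placement reaches risk $1/2$ at context length
$$n\sim\sigma^2s\,(\kappa!\,d/s)^{1/\kappa}.$$
With few heads in every layer this is $\sigma^2d$, so sparsity gives no benefit. Otherwise the location of the heads determines the exponent of $d/s$.

**Corollary 5.4.** For every $L\ge2$ and $\varepsilon>0$, there are constants $\rho,\sigma>0$ and $\alpha\in\mathbb N$ with the following property. For the prior $\pi_\rho$ and $n=\alpha d$,
$$\mathcal E^\star(d,1,\dots,1)\le\varepsilon,\qquad\text{whereas}\qquad\liminf_{d\to\infty}\mathcal E^\star(h_1,\dots,h_L)\ge1-\varepsilon$$
whenever $h_1=o(d)$, for arbitrary $h_2,\dots,h_L$.

This separation holds with $s/d$, $n/d$ and $\sigma$ all fixed. Our last result concerns the two hypotheses of Theorem 5.1.

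**Proposition 5.5.**

(a) The convergence in Theorem 5.1 can fail if $\bar h=o(\sqrt d)$ is replaced by $\bar h=O(\sqrt d)$.

(b) Let $w^\star$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$ and let $\sigma\le1$. For all $n$, $d$, $L$ and $h_1$,
$$\mathcal E^\star(h_1,1,\dots,1)\ge1-C_L\frac{n^3}d,\qquad\mathcal E^\star(1,d,1)\le C\Big(\frac1n+\frac d{n^5}\Big),$$
where $C$ is an absolute constant.

When $d^{1/5}\ll n\ll d^{1/3}$, the observed pattern therefore fails at every fixed depth, while three layers succeed if the heads are moved to the second layer. The obstruction is that $S$ now has small rank, so a single head cannot pass all the reweighted coordinates on.

## 6 Conclusions and Limitations

For long contexts, the value of a placement of heads is described by one integer, obtained by reading the placement in base three. The first layer outweighs all the others together. This gives a reason, valid for all weights, for the importance of the first-layer heads found by Chen, Zhao and Zou.

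Our results concern optimal weights of linear attention-only models. They do not cover training dynamics, softmax attention or MLPs, and the constants are not meant to be useful at the small dimensions of the original experiments. The exact limit requires $n/d\to\infty$ with $\sigma^2$ proportional to $n/d$, and the constants $\sigma$ and $\alpha$ in Corollary 5.4 may be large. At fixed $n/d$ our bounds determine the risk only up to $O(d/n)$. The exact risk in that regime, and for head counts between $\sqrt d$ and $d$, remains open.

## References

- K. Ahn, X. Cheng, H. Daneshmand and S. Sra (2023). Transformers learn to implement preconditioned gradient descent for in-context learning. *NeurIPS*.
- W. Alghamdi and F. Calmon (2021). Polynomial approximations of conditional expectations in scalar Gaussian channels. *ISIT*.
- M. Bayati, M. Lelarge and A. Montanari (2015). Universality in polytope phase transitions and message passing algorithms. *Annals of Applied Probability*.
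- B. Bordelon, M. Letey and C. Pehlevan (2025). Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098.
- X. Chen, L. Zhao and D. Zou (2024). How transformers utilize multi-head attention in in-context learning? A case study on sparse linear regression. arXiv:2408.04532.
- Y. Cui, J. Ren, P. He, J. Tang and Y. Xing (2024). Superiority of multi-head attention in in-context linear regression. arXiv:2401.17426.
- S. Garg, D. Tsipras, P. Liang and G. Valiant (2022). What can transformers learn in-context? A case study of simple function classes. *NeurIPS*.
- D. Kazhdan and T. Ziegler (2018). Approximate cohomology. *Selecta Mathematica*.
- Y. Levine, N. Wies, O. Sharir, H. Bata and A. Shashua (2020). Limits to depth efficiencies of self-attention. *NeurIPS*.
- S. Lovett (2019). The analytic rank of tensors and its applications. *Discrete Analysis*.
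- A. Mahankali, T. Hashimoto and T. Ma (2024). One step of gradient descent is provably the optimal in-context learner with one layer of linear self-attention. *ICLR*.
- A. Mousavi-Hosseini, C. Sanford, D. Wu and M. Erdogdu (2025). When do transformers outperform feedforward and recurrent networks? A statistical perspective. arXiv:2503.11272.
- E. Naslund (2020). The partition rank of a tensor and $k$-right corners in $\mathbb F_q^n$. *Journal of Combinatorial Theory, Series A*.
- R. Raj and G. Reddy (2026). When does depth matter for in-context learning? Adaptive inference in deep transformers. arXiv:2606.16694.
- R. Rajaraman, R. Sundaram and A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- T. Schramm and A. Wein (2022). Computational barriers to estimation from low-degree polynomials. *Annals of Statistics*.
- M. Vladymyrov, J. von Oswald, M. Sandler and R. Ge (2024). Linear transformers are versatile in-context learners. arXiv:2402.14180.
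- J. von Oswald et al. (2023). Transformers learn in-context by gradient descent. *ICML*.

## A Proof for Section 4

Define
$$f_0=0,\qquad f_\ell=3f_{\ell-1}+(1+\chi)\mathbf 1\{\ell\in\mathcal P\}.$$
Then $k(\mathcal P)=\max(f_L,1)$.

### A.1 Proof for Proposition 4.1

Combinations of diagrams are closed under transposition, matrix–matrix and matrix–vector products, entrywise products of vectors, and $\psi\mapsto\mathrm{diag}(\psi)$. Each product glues diagrams at a root, so connectedness is preserved and symbols multiply. The matrices $I$ and $S$ and the all-ones vector $\mathbf 1$ have symbol $1$. The vector $r$ has symbol $t$.

We store blocks of $d$ rows in $A_\ell$. An *$x$-block* has the form $[F,0]$ and a *$y$-block* has the form $[0,\psi]$, where the matrix $F$ and the vector $\psi$ are combinations of diagrams. The embedding stores $[I,0]$ and $[0,\mathbf 1]$. We take $O_\ell=I$ and write each new block into unused rows.

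By (1), a value row $\alpha^\top$, a key row $\beta^\top$ and a query row $\gamma^\top$ produce the row $(\alpha^\top G\beta)\gamma^\top$. One head may sum over any collection of key–query pairs and apply that same sum to any number of value rows. For a stored block $\Xi$ of either type, this gives three operations.

1. One head with values $[F_1,0]$, keys $[F_2,0]$ and queries $\Xi$ writes $F_1SF_2^\top\Xi$.
2. A group of $d$ heads, where head $j$ uses row $j$ of each of $[F_1,0]$, $[0,\psi]$ and $\Xi$, writes $\mathrm{diag}((F_1r)\odot\psi)\,\Xi$.
3. One head with values $[I,0]$, and with the label as key and query, writes $[0,r]$.

Operation 1 multiplies the three symbols. Operation 2 multiplies them and contributes a further factor $t$. Both can use all stored $x$-blocks as values at once, and the new blocks have the type of $\Xi$.

We claim that after layer $\ell\ge1$ we can store $x$-blocks with symbols $1,t,\dots,t^{f_\ell}$ and $y$-blocks with symbols $1,t,\dots,t^{f_\ell+\chi}$. If $\chi=0$, this already holds at $\ell=0$. If $\chi=1$, operation 3 establishes it at $\ell=1$.

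For the inductive step put $f=f_{\ell-1}$. The values have exponents $0,\dots,f$, and each choice of key and query shifts this range.

- If $\ell\notin\mathcal P$, use operation 1 four times. Take shifts $f$ and $2f$ for the $x$-blocks, and shifts $f+\chi$ and $2f+\chi$ for the $y$-blocks.
- If $\ell\in\mathcal P$, use operation 2 four times. Counting its extra factor $t$, take shifts $f+1$ and $2f+1+\chi$ for the $x$-blocks, and shifts $f+1+\chi$ and $2f+1+2\chi$ for the $y$-blocks.

The stored keys and queries supply all these shifts. The new and old blocks together cover the required exponents, which proves the claim.

Finally, given $p$ of degree at most $f_L$, some linear combination $[F,0]$ of stored blocks has symbol $p$. The readout sums its rows, giving $\hat\theta=F^\top\mathbf 1$. ∎

### A.2 Proof for Proposition 4.2

In the first layer, operation 2 writes $[R,0]$. The symbols of the stored $x$-blocks then span $\mathcal A_1=\mathbb R[t]_{\le1}$. For polynomials $g_\ell$ of degree at most $2\cdot3^{\ell-2}$, define
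$$\mathcal A_\ell=\mathcal A_{\ell-1}+g_\ell\mathcal A_{\ell-1}\subseteq\mathbb R[t]_{\le3^{\ell-1}},\qquad2\le\ell\le L.$$
Call $(g_2,\dots,g_L)$ *admissible* if, for each $\ell$, the products of two elements of $\mathcal A_{\ell-1}$ span $\mathbb R[t]_{\le2\cdot3^{\ell-2}}$.

For an admissible tuple, write $g_\ell=\sum_ip_ip_i'$ with $p_i,p_i'\in\mathcal A_{\ell-1}$. Let $F_i$ and $F_i'$ be combinations of stored matrices with these symbols. One head writes $FS\sum_iF_i^\top[F_i',0]$ for every stored $F$. By induction, the stored symbols span $\mathcal A_\ell$ after layer $\ell$. In particular, we can implement $ag_2\cdots g_L$ for every $a\in\mathcal A_1$.

Admissibility is a finite set of full-rank conditions on matrices whose entries are polynomials in the coefficients of the $g_\ell$. It therefore holds on a dense set if it holds for one tuple.

Take $g_\ell=t^{2\cdot3^{\ell-2}}$. Then $\mathcal A_\ell$ is spanned by the monomials with exponents in $J_\ell$, where
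$$J_1=\{0,1\},\qquad J_\ell=J_{\ell-1}+\{0,2\cdot3^{\ell-2}\}.$$
Induction gives $J_\ell+J_\ell=\{0,1,\dots,2\cdot3^{\ell-1}\}$. So this tuple is admissible.

Every real polynomial of degree exactly $3^{L-1}$ is a product of one linear factor and real quadratic factors. Grouping the factors writes it as $ag_2\cdots g_L$ with the required degrees. Approximating the tuple by admissible ones completes the proof. ∎

### A.3 Proof for Proposition 4.3

With $X$ fixed, all quantities are polynomials in $y$. We maintain a list $c$ of scalar polynomials, and *freezing* a scalar means adding it to the list. A polynomial has *reduced degree* at most $f$ if it equals $\Psi(y,c(y))$ for a polynomial $\Psi$ of degree at most $f$ in its first argument. Reduced degree is subadditive under products and does not increase when the list grows. In this subsection "degree" means reduced degree, taken entrywise for matrices.

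First freeze $q$. Let $e=e_{d+1}$ and pad $r$ with a zero. Then
$$G=G_0+re^\top+er^\top,\tag{2}$$
where $G_0$ has degree $0$ and $r$ has degree at most $1$.

**The invariant.** We show that
$$A_\ell=B+\sum_\nu U_\nu W_\nu^\top,\tag{3}$$
where $B$ has degree at most $f=f_\ell$. We call the other terms *thin*. There are at most $C_L$ of them, and their factors have at most $C_L\prod_{\ell'\le\ell,\ \ell'\notin\mathcal P}h_{\ell'}$ columns. Each thin term $UW^\top$ comes with bounds $\deg U\le a$ and $\deg W\le b$ satisfying
$$a\le f+\chi,\qquad b\le\max(f,1),\qquad a+b\le f+1+\chi.\tag{4}$$
At $\ell=0$ there are no thin terms. For the inductive step, write $A=A_{\ell-1}$ and $f=f_{\ell-1}$.

**A layer in $\mathcal P$.** Freeze the entries of all $W_\nu^\top GW_{\nu'}$, $W_\nu^\top e$ and $W_\nu^\top r$. These are at most $C_L\bar h^2$ scalars. Up to transposition, the terms of $AGA^\top$ are as follows.

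| Term | Degree at most |
|---|---|
| $BGB^\top$ | $2f+1$ |
| $U_\nu(W_\nu^\top GW_{\nu'})U_{\nu'}^\top$ | $2f+2\chi$ |
| $BG_0WU^\top$ | $f+a+b$ |
| $Br(e^\top W)U^\top$ and $Be(r^\top W)U^\top$ | $f+1+a$ |

By (4), each bound is at most $2f+1+\chi$. Equation (1) has the form $A_\ell=\Lambda A$, where $\Lambda$ is an affine function of $AGA^\top$, however many heads there are.

Replace $B$ by $\Lambda B$ and each $U$ by $\Lambda U$, and keep each $W$. Both $f$ and $a$ increase by $2f+1+\chi$, and $b$ is unchanged. Hence the invariant holds with $f_\ell=3f+1+\chi$.

**A layer outside $\mathcal P$.** Here $f+\chi\ge1$, because either $\chi=1$ or the first layer was in $\mathcal P$. In particular $b\le f+\chi$.

For each head, expand $(VA)\cdot G\cdot A^\top\cdot(QA)$ using (2) and (3), treating $re^\top$ and $er^\top$ as thin. Number the four factors from left to right. The product with no thin factor has degree at most $3f$, and we put it into the new $B$.

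In any other product, let $i$ and $j$ be the first and last positions with a thin factor. Cut the product between the two halves of thin factor $i$, and between the two halves of thin factor $j$. If $i<j$, the part between the cuts is a matrix with at most $C_L(\bar h/h_\ell)^2$ entries. Freeze these entries and absorb this matrix into the left part. The result is a thin term, whose degrees obey the following bounds.

| Position | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Left degree, if this position is $i$ | $f+\chi$ | $f+1$ | $2f+\chi$ | $3f+\chi$ |
| Right degree, if this position is $j$ | $2f+\max(f,1)$ | $2f+1$ | $2f+\chi$ | $f+\chi$ |

Every left bound is at most $3f+\chi$, and every right bound is at most $\max(3f,1)$. For each of the six pairs $i<j$, the two bounds sum to at most $3f+1+\chi$.

If $i=j$, we keep the sharper bounds obtained from the degrees of that one thin factor. Their sum is $2f+a+b$ in positions 1, 3 and 4, and $3f+1$ in position 2. Again it is at most $3f+1+\chi$. So (4) holds with $f_\ell=3f$.

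For each pattern of the expansion, concatenate the resulting factors over the $h_\ell$ heads. This keeps the number of thin terms bounded and multiplies the number of columns by at most $h_\ell$. The residual term $O_\ell A$ also satisfies the new bounds. The layer has frozen at most $C_L\bar h^2$ scalars in total.

**The readout.** We have $A_L^\top u=B^\top u+\sum_\nu W_\nu(U_\nu^\top u)$. After freezing the entries of the vectors $U_\nu^\top u$, this has degree at most $\max(f_L,1)=k(\mathcal P)$.

**The placement $\{2,\dots,L\}$.** Here we count directly. By (1) and (2),
$$A_1=B+\sum_{i=1}^{h_1}\big[(U_ir)\alpha_i^\top+\beta_i(W_ir)^\top\big],$$
where $U_i,W_i,\alpha_i,\beta_i$ are constant and $B$ has degree $0$. Freeze $q$ and all $\alpha_i^\top r$ and $(W_ir)^\top r$. Then both $A_1$ and $A_1r$ have degree at most $1$.

Put $\Gamma_\ell=A_\ell GA_\ell^\top$. By (2), $\deg\Gamma_1\le2$. We have $A_{\ell+1}=\Lambda_\ell A_\ell$ and $\Gamma_{\ell+1}=\Lambda_\ell\Gamma_\ell\Lambda_\ell^\top$, with $\Lambda_\ell$ affine in $\Gamma_\ell$. Hence $\deg\Lambda_\ell\le2\cdot3^{\ell-1}$, and $A_L=\Lambda A_1$ with $\deg\Lambda\le3^{L-1}-1$.

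Finally, freeze all $\langle U_ir,\Lambda^\top u\rangle$ and $\langle\beta_i,\Lambda^\top u\rangle$. Then $A_L^\top u$ has degree at most $3^{L-1}-1=k(\mathcal P)$, and the list has $4h_1+1$ members. ∎

## B Proof of Theorems 5.1 and 5.2

We use two lemmas, proved in Section B.3.

**Lemma B.1.** Let $\hat\theta$ be a fixed combination of diagrams with symbol $p$. For $n\ge d$,
$$d^{-1}\mathbb E\|\hat\theta-\theta\|^2=\mathbb E\big(p(\Theta+\tau Z)-\Theta\big)^2+O(d/n).$$
The implied constant depends only on the combination, $\pi$ and $\tau$.

**Lemma B.2.** Let $F(z)=\Psi(z,c_1(z),\dots,c_N(z))$ map $\mathbb R^n$ to $\mathbb R^d$, where $\Psi$ and the $c_t$ are polynomial and $\Psi$ has degree at most $k$ in its first argument. Let $v_1,\dots,v_d$ be unit vectors with $\sum_jv_jv_j^\top\preceq\lambda I$. Then at every point,
$$\sum_{j=1}^d\big|\partial_{v_j}^{k+1}F_j\big|\le C_k(\lambda Nd)^{1/4}\Big(\sum_{j=1}^d\|D^{k+1}F_j\|_{\mathrm F}^2\Big)^{1/2}.$$
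Here $D^{k+1}F_j$ is the tensor of derivatives of order $k+1$, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.

### B.1 Upper Bounds

For $\mathcal P\neq\emptyset$, Theorem 5.1(b) follows by applying Proposition 4.1 and Lemma B.1 to the polynomial attaining $m_{k(\mathcal P)}(\tau)$.

For $\mathcal P=\emptyset$, the optimal polynomial is $t/(1+\tau^2)$. One head implements it, with the label as value and the features as keys and queries.

For Theorem 5.2, Proposition 4.2 gives an implementable polynomial with error at most $m_K(\tau)+\varepsilon$. Apply Lemma B.1 to it.

### B.2 Lower Bounds

By Proposition 4.3, it suffices to show that a normal form with degree $k$ and $N\ge1$ scalars forces risk at least $m_k(\tau)-C(N/d)^{1/4}$. Since $m_k\le1$, we may assume $d\ge16$.

**Fixing the design.** Standard Gaussian and chi-square tail bounds show that
$$\|X\|_{\mathrm{op}}\le3\sqrt n,\qquad\max_j|S_{jj}-1|\le d^{-1/4}\tag{5}$$
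hold except with probability $e^{-n/2}+2de^{-\sqrt d/8}\le Cd^{-1/4}$. It is enough to prove the bound conditionally on each $X$ satisfying (5).

Fix such an $X$. We may assume that the conditional risk is at most $1$, which gives $\mathbb E\|\hat\theta\|^2\le4d$.

Let $v_j$ be the $j$th column of $X$ normalized to unit length, and put $\tau_j=\tau/\sqrt{S_{jj}}$. By (5), $\sum_jv_jv_j^\top\preceq18I$ and $\tau_j\in[\tau/2,2\tau]$. Write $\hat\theta=F(z)$, where
$$z=\frac y{\tau\sqrt n}=\sum_j\frac{\theta_j}{\tau_j}v_j+\xi.$$
By (1), the ordinary degree of $F$ is less than $3^L$.

**Bounding the derivatives.** For a polynomial $g$ of degree at most $D_0$, the Hermite expansion gives $\mathbb E\|D^mg(\xi)\|_{\mathrm F}^2\le D_0^m\,\mathbb Eg(\xi)^2$. Applying this conditionally on $\theta$ yields
$$\sum_j\mathbb E\|D^{k+1}F_j(z)\|_{\mathrm F}^2\le Cd.$$
Lemma B.2 and Jensen's inequality now give
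$$\frac1d\sum_j\mathbb E\big|\partial_{v_j}^{k+1}F_j(z)\big|\le C(N/d)^{1/4}.\tag{6}$$

**Reduction to one coordinate.** Put $T_j=\theta_j+\tau_j\langle v_j,\xi\rangle$. Then $z=z^{(j)}+v_jT_j/\tau_j$, where
$$z^{(j)}=\sum_{l\ne j}\frac{\theta_l}{\tau_l}v_l+(I-v_jv_j^\top)\xi$$
is independent of $(\theta_j,T_j)$.

Condition on $z^{(j)}$, and let $p_j(t)=F_j(z^{(j)}+v_jt/\tau_j)$. Let $\bar p_j$ be the orthogonal projection of $p_j$ onto $\mathbb R[t]_{\le k}$ in $L^2$ of the law of $T_j$. Put $\delta_j=\|p_j-\bar p_j\|_{L^2}$. By orthogonality and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E(p_j(T_j)-\theta_j)^2&=\mathbb E(\bar p_j(T_j)-\theta_j)^2+\delta_j^2-2\,\mathbb E\big[\theta_j(p_j-\bar p_j)(T_j)\big]\\&\ge m_k(\tau_j)-2\delta_j.\end{aligned}\tag{7}$$

Consider two seminorms on $\mathbb R[t]_{\le3^L}$: the $L^2$ distance to $\mathbb R[t]_{\le k}$, and $p\mapsto\mathbb E|p^{(k+1)}(T_j)|$. Since $T_j$ has a density, both have kernel $\mathbb R[t]_{\le k}$. Both are continuous in the noise level, which ranges over the compact interval $[\tau/2,2\tau]$. They are therefore uniformly equivalent, and
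$$\delta_j\le C\,\mathbb E\big[\,|p_j^{(k+1)}(T_j)|\ \big|\ z^{(j)}\big].$$
Since $p_j^{(k+1)}(T_j)=\tau_j^{-k-1}\partial_{v_j}^{k+1}F_j(z)$, inequality (6) gives $d^{-1}\sum_j\mathbb E\delta_j\le C(N/d)^{1/4}$.

**Final bound.** The function $m_k$ is smooth on $(0,\infty)$. Indeed, it is the value of a least-squares problem with a positive definite moment matrix, and all coefficients of that problem are polynomials in the noise level. So (5) gives $m_k(\tau_j)\ge m_k(\tau)-Cd^{-1/4}$. Averaging (7) over $z^{(j)}$ and $j$ completes the proof. ∎

### B.3 Proof for Appendix B

*Proof of Lemma B.1.* Conditionally on $\xi$, rotate $\mathbb R^n$ so that $\xi$ points along the first axis. This preserves $S$, $r$ and the law of $X$. We may therefore assume
$$r=S\theta+\tau\gamma x_1,$$
where $\gamma=\|\xi\|/\sqrt n$ is independent of $(X,\theta)$. Put $\Delta=S-I$ and $T=\theta+\tau\gamma x_1$, so that $r=T+\Delta\theta$.

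Substitute these expressions for $S$ and $r$ into $(\hat\theta_j-\theta_j)^2$, and contract the identity edges. The terms without $\Delta$ sum to $(p(T_j)-\theta_j)^2$. The remainder is a fixed linear combination of sums
$$\gamma^b\sum_{\phi:\ \phi(\mathrm{root})=j}\ \prod_{vv'}\Delta_{\phi(v)\phi(v')}\prod_v\theta_{\phi(v)}^{a_v}x_{1,\phi(v)}^{b_v},\tag{8}$$
over connected multigraphs with at least one edge. Splitting the sum according to which vertices share a label, and merging those vertices, we may assume that $\phi$ is injective.

Suppose the graph has $\nu$ vertices and $m\ge1$ edges. Expanding
$$\Delta_{ll'}=\frac1n\sum_i\big(x_{il}x_{il'}-\mathbf 1\{l=l'\}\big)$$
assigns a sample index to each edge. For $i\ne1$, the edges with index $i$ contribute a factor independent of all the other factors. Its mean is zero if these edges form a nonempty forest, because a leaf supplies a centered Gaussian that occurs once. Its mean is also zero if they form a single loop.

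In a term with nonzero expectation, each index $i\ne1$ in use therefore contains a cycle. These cycles are edge-disjoint, so their number is at most the cycle rank $m-\nu+1$. If $\nu=1$, each such index occupies at least two edges, so their number is at most $m-1$.

Each term has expectation $O(n^{-m})$, and there are at most $d^{\nu-1}$ labelings. The expectation of (8) is thus
$$O\big(d^{\nu-1}n^{-\max(\nu-1,1)}\big)=O(d/n).$$

Finally, $\mathbb E[(p(T_j)-\theta_j)^2\mid\gamma]$ is a fixed polynomial in $\gamma^2$, and $\mathbb E\gamma^{2b}=1+O(1/n)$ for each fixed $b$. ∎

*Proof of Lemma B.2.* Fix the point $z$ and put $m=k+1$. We construct random directions along which the scalars $c_t$ do not vary.

Let $g_1,\dots,g_m$ be independent standard Gaussian vectors in $\mathbb R^n$. Given $\zeta_1,\dots,\zeta_{i-1}$, let $P_i$ be the orthogonal projection onto the space of vectors $\zeta$ satisfying
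$$D^{|J|+1}c_t(z)\big[(\zeta_l)_{l\in J},\zeta\big]=0\qquad\text{for all }t\le N\text{ and }J\subseteq[i-1].$$
This space has codimension at most $2^kN$. Set $\zeta_i=P_ig_i$.

Introduce commuting formal variables with $\epsilon_i^2=0$, and put $\tilde z=z+\sum_i\epsilon_i\zeta_i$. Taylor's formula and the constraints give $c_t(\tilde z)=c_t(z)$. Hence $F(\tilde z)=\Psi(\tilde z,c(z))$ has degree at most $k$ in the $\epsilon_i$. Its coefficient of $\epsilon_1\cdots\epsilon_m$ vanishes, which means
$$D^mF_j(z)[\zeta_1,\dots,\zeta_m]=0\qquad\text{for every }j.\tag{9}$$

Define a linear map from tensors of order $m$ to random variables by $\Phi\mathsf T=\mathsf T[\zeta_1,\dots,\zeta_m]$. Given the earlier directions, $\zeta_i$ is centered Gaussian with covariance $P_i\preceq I$. Integrating out $g_m,\dots,g_1$ in turn shows that $\|\Phi\mathsf T\|_{L^2}\le\|\mathsf T\|_{\mathrm F}$.

Put $\beta_j=1-\|\Phi v_j^{\otimes m}\|_{L^2}^2$. Since $\Phi$ is a contraction, the projection of the unit tensor $v_j^{\otimes m}$ onto $\ker\Phi$ has squared norm at most $\beta_j$. By (9), $D^mF_j(z)\in\ker\Phi$. Therefore
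$$|\partial_{v_j}^mF_j(z)|=|\langle D^mF_j(z),v_j^{\otimes m}\rangle|\le\sqrt{\beta_j}\,\|D^mF_j(z)\|_{\mathrm F}.\tag{10}$$

It remains to bound $\sum_j\beta_j$. Let
$$\omega_{ij}=\|(I-P_i)v_j\|^2\in[0,1],\qquad Y_{ij}=\prod_{l<i}\langle v_j,\zeta_l\rangle^2.$$
Then $\mathbb EY_{i+1,j}=\mathbb E[(1-\omega_{ij})Y_{ij}]$, so telescoping gives $\beta_j=\sum_{i=1}^m\mathbb E[\omega_{ij}Y_{ij}]$. We also have
$$\sum_j\omega_{ij}^2\le\sum_j\omega_{ij}\le\lambda2^kN,\qquad\mathbb EY_{ij}^2\le3^k\quad(i\le m).$$
By Cauchy–Schwarz, $\sum_j\beta_j\le m(6^k\lambda Nd)^{1/2}$. Summing (10) and applying Cauchy–Schwarz once more proves the lemma. ∎

## C Proof for Proposition 5.3 and Corollary 5.4

*Proof of Proposition 5.3.* Put $\mu=1/(\tau\sqrt\rho)$, so that $\mu^2=n/(\sigma^2s)$. By symmetry and convexity, we may restrict to odd polynomials. Rescaling their argument and value gives
$$m_k(\tau)=\min_{p\text{ odd},\ \deg p\le\kappa}\ \frac{1-\rho}\rho\,\mathbb Ep(Z)^2+\mathbb E\big(p(\mu+Z)-1\big)^2.$$
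Define
$$\Lambda=\frac\rho{1-\rho}\sum_{i\le\kappa,\ i\text{ odd}}\frac{\mu^{2i}}{i!},\qquad\Lambda_0=\frac{\rho\mu^{2\kappa}}{\kappa!}.$$

Expand $p=\sum_ia_i\mathrm{He}_i$ in Hermite polynomials. Then $\mathbb Ep(Z)^2=\sum_ia_i^2\,i!$ and $\beta:=\mathbb Ep(\mu+Z)=\sum_ia_i\mu^i$. By Cauchy–Schwarz and Jensen's inequality, the objective is at least
$$\beta^2/\Lambda+(1-\beta)^2\ge\frac1{1+\Lambda}.$$
For $\mu\ge1$, the choice $p=\frac{\Lambda_0}{1+\Lambda_0}\mu^{-\kappa}\mathrm{He}_\kappa$ has $\mathrm{Var}\,p(\mu+Z)\le C_\kappa\mu^{-2}$. Its objective is at most $(1+\Lambda_0)^{-1}+C_\kappa\mu^{-2}$.

Along any sequence with $\rho\to0$, pass to a subsequence on which $\mu$ is bounded or tends to infinity. In the first case $\Lambda,\Lambda_0\to0$, and so $m_k\to1$. In the second case $\Lambda/\Lambda_0\to1$, and the two bounds agree in the limit. In both cases $m_k-(1+\Lambda_0)^{-1}\to0$. ∎

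*Proof of Corollary 5.4.* The integer $K=3^{L-1}$ is odd, so the values of $\kappa$ for the degrees $K$ and $K-1$ are $K$ and $K-2$. Choose $\mu^2=\rho^{-1/(K-1)}$. As $\rho\to0$, we have $\rho\mu^{2K}\to\infty$ and $\rho\mu^{2(K-2)}\to0$.

By Proposition 5.3, we can fix $\rho$ and $\tau$ with $m_K(\tau)\le\varepsilon/3$ and $m_{K-1}(\tau)\ge1-\varepsilon$. Take an integer $\alpha\ge\max(1,3C_{\varepsilon/3}/\varepsilon)$, set $\sigma^2=\alpha\tau^2$, and apply Theorem 5.2. ∎

## D Proof for Proposition 5.5

### D.1 The Number of Heads

Let $L=3$ and $\mathcal P=\{1,3\}$, so that $k(\mathcal P)=10$. Let $d$ be a square, arrange the coordinates in a $\sqrt d\times\sqrt d$ grid, and take $\mathbf h=(4d,\ 2\sqrt d+4,\ 5d)$. Run the construction of Section A.1, and use the remaining heads as follows.

In layer 2, assign one head to each row or column $J$ of the grid. Its values are $[0,r]$. Its key–query pairs consist of row $i$ of $[R,0]$ paired with itself, for $i\in J$. For every $j$, this head writes the row
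$$r_j\sum_{i\in J}r_i^3e_i^\top.$$

In layer 3, head $j$ takes two of these rows with index $j$ as its value and key: the one for the grid row through $j$ and the one for the grid column through $j$. These two sets meet only in $j$, so the value–key product is $r_j^8$ at $S=I$. As query it takes row $j$ of the $x$-block with symbol $t^3$. At $S=I$ it therefore writes $r_j^{11}e_j^\top$.

Hence, for any $p$ of degree at most $11$, the readout can produce a polynomial in $(S,r)$ that equals $(p(r_j))_j$ at $S=I$. For fixed $d$ and $\tau$, all joint moments of $(S,r,\theta)$ converge as $n\to\infty$ to those of $(I,\theta+\tau g,\theta)$, where $g$ is an independent standard Gaussian vector. So $\limsup\mathcal E^\star(\mathbf h)\le m_{11}(\tau)$ if $n$ grows fast enough with $d$.

By Proposition 5.3, $m_{11}(\tau)<m_{10}(\tau)$ for suitable $\rho$ and $\tau$. ∎

### D.2 Short Contexts

Here we do not rescale the labels, and we write $\hat w$ for the first $d$ coordinates of $A_L^\top u$.

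**Lower bound.** Fix $X$. The matrix $A_1$ is affine in $(y,q)$, so it lies in a linear space $\mathcal A$ of dimension at most $n+2$. The range of $G$ lies in
$$\mathcal Z=\mathrm{span}\{(x_1,0),\dots,(x_n,0),e_{d+1}\}.$$
Neither space depends on $y$.

By induction in (1), the single-head layers express $A_L$ as a sum of at most $C_L$ words
$$K_0A_1(GA_1^\top K_1A_1)\cdots(GA_1^\top K_mA_1),\qquad m\ge0,$$
with constant matrices $K_i$. The transpose of such a word, applied to $u$, is either $A_1^\top K_0^\top u$ or $A_1^\top K_m^\top A_1z$ for some $z\in\mathcal Z$. Vectors of the second kind lie in the image of a trilinear map on $\mathcal A\times\mathcal A\times\mathcal Z$.

It follows that $\hat w$ lies in a subspace of dimension at most $C_Ln^3$ that does not depend on $y$. Let $\Pi$ be the orthogonal projection onto it. Since $w^\star$ is independent of $X$ and $\mathbb E\,w^\star w^{\star\top}=I/d$,
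$$\mathbb E\|\hat w-w^\star\|^2\ge\mathbb E\|(I-\Pi)w^\star\|^2\ge1-C_Ln^3/d.$$

**Upper bound.** In layer 1, operation 3 of Section A.1 writes $[0,r]$. In layer 2, operation 2 writes $[R^2,0]$. In layer 3, one head with the label as value and $[R^2,0]$ as keys and queries gives $\hat w_j=r_j^5$.

Off the support, $r_j$ is $\mathsf N(0,q/n)$ given $y$, so $\mathbb Er_j^{10}\le C/n^5$. On the support, $r_j-w^\star_j$ is an average of $n$ independent centered variables with bounded moments, and $(w^\star_j)^5=w^\star_j$. Hence $\mathbb E(r_j^5-w_j^\star)^2\le C/n$. Summing over the coordinates gives the bound. ∎
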